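\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{Characters and Automorphisms of the Free Convolution Semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent {\bf Proof }}{\ \ \ $\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
We show that the weakly continuous real functionals which are additive for the free convolution of arbitrary laws on $\R$ correspond to the real entire functions that vanish at zero and are bounded in a double sector around the real axis, and that they detect the weak convergence of sequences. We also show that, modulo translations, the automorphisms of the free convolution semigroup form the affine group, and that the homomorphisms between the classical and free convolution semigroups take only Dirac masses as values.
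\end{abstract}

The set $\PP$ of probability measures on $\R$, endowed with weak convergence, is a topological semigroup both for the classical convolution $*$ and for the free convolution $\boxplus$ (see \cite{BV93}). On infinitely divisible laws the two structures cannot be told apart, since the bijection of Bercovici and Pata \cite{BP99} is an isomorphism. Differences appear with the factors of these laws. The semicircle law has free factors which are not semicircular \cite{BV95}, and Benaych-Georges \cite{BG05}, asking how much of the analogy survives on the whole of $\PP$, found the same phenomenon for the free Poisson law. Later work on $(\PP,\boxplus)$ gave Khintchine type factorizations \cite{CG11,W12}, and L\'evy--Khintchine formulas with signed L\'evy measures for a larger class of laws \cite{HMSU}, a class which still excludes the two-point laws.

A basic invariant of a commutative semigroup is its family of characters. For classical convolution it is known. On the laws having all their moments, suitably topologized, the continuous additive functionals are the finite linear combinations of cumulants \cite{M99}. On the whole of $\PP$ nothing is left: by a theorem of Hal\'asz (see \cite{RS88,M99}), every continuous homomorphism from $(\PP,*)$ to the circle is trivial, and Mattner \cite{M04} extended this to all Hausdorff topological groups. One could expect the same in the free case, where cumulants are not weakly continuous and where the domain of the $R$-transform depends on the law.

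We prove that the opposite is true. There are many continuous additive functionals on $(\PP,\boxplus)$, and we find all of them. Together they form a linearizing transform whose domain does not depend on the law. This transform extends the L\'evy--Khintchine formula to every probability measure and satisfies a continuity theorem with no tightness hypothesis. We then determine the automorphisms of $(\PP,\boxplus)$, and show that its homomorphisms to and from $(\PP,*)$ are degenerate, in both cases without assuming continuity. The proofs rest on a general form of the perturbation results of \cite{BV95,BG05}.

To state the results we recall the analytic description of $\boxplus$. We always write $z=x+iy$, and $\C^+$ is the upper half plane. For $0<\theta<\pi/2$ and $r>0$, put
\begin{gather*}
\Gamma_{\theta,r}=\{z\;;\;|z|>r,\ \theta<\arg z<\pi-\theta\},\\
S_\theta=\{te^{i\alpha}\;;\;t\in\R,\ |\alpha|\le\theta\},\qquad K_{\theta,r}=S_\theta\cup\{|z|\le r\}.
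\end{gather*}
The sets $\Gamma_{\theta,r}$ are called truncated cones. For $\mu\in\PP$, let $F_\mu(z)=\left(\int\frac{\D\mu(t)}{z-t}\right)^{-1}$. Facts (A) to (D) below are standard (see \cite{BV93,BP99}), and (E) is from \cite{B98}.

\begin{itemize}
\item[(A)] The functions $F_\mu$ are the analytic maps $F:\C^+\to\C^+$ with $F(iy)\sim iy$ as $y\to\infty$. Equivalently, they are the functions $z-E(z)$, where
\begin{equation}\label{nev}
E(z)=\gamma+\int\frac{1+tz}{z-t}\,\D\sigma(t),
\end{equation}
$\gamma$ is real and $\sigma$ is a finite positive measure. If $\mu_n\to\mu$, then $E_n\to E$ pointwise and $\sigma_n\to\sigma$ weakly.
\item[(B)] For each $\theta$ there is an $r$ such that $F_\mu$ has a right inverse $z+\phi_\mu(z)$ on $\Gamma_{\theta,r}$, with $\phi_\mu(z)=o(z)$. The Voiculescu transform $\phi_\mu(z)=R_\mu(1/z)$ determines $\mu$, and $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$. The support of $\mu$ is compact if and only if $\phi_\mu$ is, near infinity, a convergent real series $\sum_{n\ge1}\kappa_n(\mu)z^{1-n}$. The $\kappa_n(\mu)$ are the free cumulants.
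\item[(C)] The Voiculescu transforms of the $\boxplus$-infinitely divisible laws $\tau$ are exactly the functions (\ref{nev}). For these laws, $F_\tau+\phi_\tau\circ F_\tau$ is the identity of $\C^+$.
\item[(D)] A sequence $(\mu_n)$ converges in $\PP$ if and only if, on some truncated cone, the $\phi_{\mu_n}$ are all defined, converge locally uniformly, and are $o(z)$ uniformly in $n$. Their limit is then the Voiculescu transform of the limit law.
\item[(E)] One has $F_{\mu\boxplus\nu}=F_\mu\circ\omega$ for some $\omega$ of the class described in (A).
\end{itemize}
We extend $F_\mu$ and $\phi_\mu$ to the lower half plane by conjugation. Put
\[q_\zeta(z)=\frac{\zeta z}{z-\zeta}=\sum_{n\ge1}\zeta^nz^{1-n}.\]
The free Poisson law $\pi_{\lambda,t}$ with rate $\lambda>0$ and jump $t\in\R$ has Voiculescu transform $\lambda q_t$.

A map $\chi:\PP\to\R$ is called \emph{additive} if $\chi(\mu\boxplus\nu)=\chi(\mu)+\chi(\nu)$ for all $\mu,\nu$. Let $\EE_\theta$ be the space of entire functions $f(z)=\sum_{n\ge1}f_nz^n$ with real coefficients which are bounded on $S_\theta$, and let $\EE$ be the union of the $\EE_\theta$. For example, $z^ne^{-\varepsilon z^2}\in\EE$ for $n\ge1$ and $\varepsilon>0$. For $f\in\EE_\theta$ and $\mu\in\PP$, choose $r$ so that $\phi_\mu$ is defined on $\Gamma_{\theta/2,r/2}$, orient $\partial K_{\theta,r}$ positively, and put
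\begin{equation}\label{def}
L_\mu(f)=\lim_{R\to\infty}\frac1{2\pi i}\int_{\partial K_{\theta,r}\cap\{|z|\le R\}}f(z)\,\phi_\mu(z)\,\frac{\D z}{z^2}.
\end{equation}

\begin{theorem}\label{char}
(i) Let $f\in\EE$. For every $\mu\in\PP$, the limit (\ref{def}) exists, is real, and does not depend on $\theta$ or $r$. The map $\mu\mapsto L_\mu(f)$ is additive and continuous on $\PP$. If $\mu$ has compact support, then
\begin{equation}\label{series}
L_\mu(f)=\sum_{n\ge1}f_n\kappa_n(\mu).
\end{equation}
(ii) Every additive Borel measurable map $\chi:\PP\to\R$ is of this form, for a unique $f\in\EE$. On the real line, $f(t)=\chi(\pi_{1,t})$.
\end{theorem}

\begin{theorem}\label{levy}
(i) The linear form $L_\mu$ on $\EE$ determines $\mu$.
\\
(ii) A sequence $(\mu_n)$ converges weakly to a probability measure if and only if $L_{\mu_n}(f)$ has a finite limit for every $f\in\EE$.
\\
(iii) A law $\mu$ is $\boxplus$-infinitely divisible if and only if $L_\mu(f)\ge0$ for every $f\in\EE$ which is nonnegative on $\R$. In this case, with $\phi_\mu$ written as in (\ref{nev}),
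\begin{equation}\label{LK}
L_\mu(f)=\gamma f'(0)+\int\left(f(t)-\frac{tf'(0)}{1+t^2}\right)\frac{1+t^2}{t^2}\,\D\sigma(t),
\end{equation}
the integrand being extended by continuity at zero.
\end{theorem}

For real numbers $a\ne0$ and $b$, define the law $A_{a,b}(\mu)$ by
\[F_{A_{a,b}(\mu)}(z)=aF_\mu\Big(\frac{z-b}a\Big)+b,\qquad\text{so that}\qquad\phi_{A_{a,b}(\mu)}(z)=a\,\phi_\mu\Big(\frac{z-b}a\Big).\]
This is an action of the affine group by automorphisms of $(\PP,\boxplus)$. These maps are not new: $A_{a,0}$ is a dilation, and $A_{1,b}$ is the subordination homomorphism of \cite{L07,N09} associated with $\delta_b$. Observe that $A_{1,1}$ sends the semicircle law with mean and variance $\lambda$ to $\pi_{\lambda,1}$. Thus the failures of the theorems of Cram\'er and Raikov are carried to each other by an automorphism. In the next statement, no continuity or measurability is assumed unless it is mentioned.

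\begin{theorem}\label{aut}
(i) For every endomorphism $\Psi$ of $(\PP,\boxplus)$, there is an additive map $\chi$ such that $\mu\mapsto\Psi(\mu)\boxplus\delta_{-\chi(\mu)}$ is continuous.
\\
(ii) Every automorphism of $(\PP,\boxplus)$ can be written in a unique way as
\[\mu\mapsto A_{a,b}(\mu)\boxplus\delta_{\chi(\mu)}\]
with $\chi$ additive. The continuous automorphisms are exactly the maps of this form with $\chi(\mu)=L_\mu(f)$, where $f\in\EE$ and $f'(0)\ne-a$.
\\
(iii) Every homomorphism from $(\PP,\boxplus)$ to $(\PP,*)$, or from $(\PP,*)$ to $(\PP,\boxplus)$, takes only Dirac masses as values.
\end{theorem}

We first record what becomes of the theorem of Hal\'asz.

\begin{corollary}\label{cor}
The continuous homomorphisms from $(\PP,\boxplus)$ to the unit circle are the maps $\mu\mapsto e^{iL_\mu(f)}$, $f\in\EE$, and they separate points. Moreover, the functional
\[m(\mu)=\sum_{k\ge0}\frac{(-1)^k}{k!}\,\kappa_{2k+1}(\mu)\]
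extends from compactly supported laws to a continuous additive map on $\PP$, with $m(\delta_t)=t$ for all $t$.
\end{corollary}

\begin{proof}
Since $\PP$ is contractible, a continuous homomorphism to the circle can be written $e^{i\chi}$ with $\chi$ continuous and $\chi(\delta_0)=0$. The function $\chi(\mu\boxplus\nu)-\chi(\mu)-\chi(\nu)$ is continuous on the connected space $\PP\times\PP$, takes its values in $2\pi\mathbb Z$, and vanishes at $(\delta_0,\delta_0)$. So $\chi$ is additive and Theorem \ref{char} applies. Separation follows from Theorem \ref{levy} (i), because $\EE$ is a real vector space. For the last assertion, take $f(z)=ze^{-z^2}$.
\end{proof}

We prepare the proofs with three lemmas. Let $\mathcal H$ be the set of functions
\[U(z)=\int\frac{y}{|z-t|^2}\,(1+t^2)\,\D\sigma(t)\qquad(z\in\C^+),\]
that is, the functions $-\Im E$ with $E$ as in (\ref{nev}). Put
\[\Omega_U=\{z\in\C^+\;;\;U(z)<y\}.\]
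The quotient $U(z)/y$ is nonincreasing in $y$ and tends to zero at infinity in every truncated cone. Hence $\Omega_U$ is a connected open set containing a truncated cone of each aperture. For $U\ne0$, let $B_U$ be the real vector space of analytic functions $\psi$ on $\Omega_U$ such that
\[|\psi|_U:=\sup_{\Omega_U}\frac{|\Im\psi|}{U}<\infty.\]
It is a Banach space for the norm $|\psi|_U+|\Re\psi(z_0)|$, where $z_0$ is any fixed point of $\Omega_U$, and convergence in $B_U$ implies locally uniform convergence. Harnack's inequality and the gradient estimate for harmonic functions give $|\psi'(z)|\le C|\psi|_U\,U(z)/y$ in a truncated cone. So the elements of a bounded subset of $B_U$ are uniformly $o(z)$ there, and (D) gives:
\begin{itemize}
\item[(F)] If $\phi_{\mu_n}\to\phi_\mu$ in some $B_U$, then $\mu_n\to\mu$.
\end{itemize}
The semicircle law with Voiculescu transform $r^2/z$ corresponds to $U_r(z)=r^2y/|z|^2$. Here $\Omega_{U_r}=\C^+\cap\{|z|>r\}$, and the inequality $|\sin k\alpha|\le k|\sin\alpha|$ gives
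\begin{equation}\label{mono}
|z^{-k}|_{U_r}\le k\,r^{-k-1}\qquad(k\ge0).
\end{equation}
Thus a real power series in $1/z$ which converges near infinity also converges in $B_{U_r}$ for large $r$.

The first lemma is a version, for an arbitrary infinitely divisible law, of the perturbation results of \cite{BV95,BG05}. Its proof imitates the decomposition of a free convolution through subordination (see \cite{L07}).

\begin{lemma}\label{pert}
Let $\tau$ be $\boxplus$-infinitely divisible, with $U=-\Im\phi_\tau\ne0$. If $\psi\in B_U$ and $|\psi|_U\le1$, then $2\phi_\tau+\psi$ is the Voiculescu transform of a law $\mu_\psi$, which depends continuously on $\psi$.
\end{lemma}

\begin{proof}
By (C), $\Im F_\tau(z)-U(F_\tau(z))=y$, so $F_\tau$ maps $\C^+$ into $\Omega_U$. The function $N=(\phi_\tau+\psi)\circ F_\tau$ is therefore analytic on $\C^+$, and
\[0\le-\Im N(z)\le2U(F_\tau(z))=2(\Im F_\tau(z)-y).\]
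The right side is $o(y)$ on the imaginary axis. By the Nevanlinna representation, $N$ has the form (\ref{nev}), so $N=\phi_{\tau'}$ with $\tau'$ infinitely divisible. By (A), $F=F_\tau\circ F_{\tau'}$ is the function $F_{\mu_\psi}$ of some law $\mu_\psi$. Using (C) twice,
\[F+(2\phi_\tau+\psi)\circ F=F_{\tau'}+N\circ F_{\tau'}=\mathrm{id}.\]
Hence $\phi_{\mu_\psi}=2\phi_\tau+\psi$. Continuity follows from (F).
\end{proof}

The second lemma is a converse of (F).

\begin{lemma}\label{dom}
Suppose that $\mu_n\to\mu$ in $\PP$. There exist a nonzero $U\in\mathcal H$ and a subsequence along which $\phi_{\mu_n}$ and $\phi_\mu$ extend to elements of $B_U$, with $|\phi_\mu|_U\le1$ and $\phi_{\mu_n}\to\phi_\mu$ in $B_U$.
\end{lemma}

\begin{proof}
(1) \emph{A bound for one law.} Write $F_\mu=z-E$ as in (\ref{nev}), and put $v=-\Im E$, $\D\rho=(1+t^2)\D\sigma$ and $\Delta=\Omega_{2v}$. On $\Delta$ we have $\int|z-t|^{-2}\D\rho(t)<1/2$. By the Cauchy--Schwarz inequality,
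\[|E(z)-E(z')|=|z-z'|\left|\int\frac{\D\rho(t)}{(z-t)(z'-t)}\right|\le\frac12|z-z'|\qquad(z,z'\in\Delta).\]
So $F_\mu$ is bi-Lipschitz on $\Delta$. Extend $\Re E$ from $\Delta$ to a real $\frac12$-Lipschitz function $\ell$ on $\C$, and put $p(t)=t-\ell(t)$ for real $t$. Then
\begin{equation}\label{lip}
|t|/2\le|p(t)-p(0)|\le3|t|/2,
\end{equation}
so the function
\[V(w)=5\int\frac{\Im w}{|w-p(t)|^2}\,\D\rho(t)\]
belongs to $\mathcal H$. For $z\in\Delta$ and $w=F_\mu(z)$, we have $|\Re w-p(t)|\le\frac32|z-t|$ and $y\le\Im w\le\frac32y$. Hence $|w-p(t)|^2\le5|z-t|^2$, and
\begin{equation}\label{comp}
\frac{v(z)}y\le\frac{V(w)}{\Im w}.
\end{equation}

The set $F_\mu(\Delta)\cap\Omega_{2V}$ is open and nonempty. It is also closed in $\Omega_{2V}$. Indeed, if $z_j\in\Delta$ and $F_\mu(z_j)\to w\in\Omega_{2V}$, then $(z_j)$ is a Cauchy sequence. Its limit $z$ satisfies $y\ge\frac23\Im w>0$, $F_\mu(z)=w$ and (\ref{comp}), so $z\in\Delta$. By connectedness, $\Omega_{2V}\subset F_\mu(\Delta)$. The formula $\phi_\mu(F_\mu(z))=E(z)$ now extends $\phi_\mu$ analytically to $\Omega_{2V}$, and (\ref{comp}) gives
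\begin{equation}\label{bound}
0\le-\Im\phi_\mu\le V\quad\text{on }\Omega_{2V}.
\end{equation}

(2) \emph{A common bound.} Carry out this construction for each $\mu_n$. A fixed $z_0\in\Delta$ belongs to $\Delta_n$ for large $n$, and $|p_n(0)|\le|E_n(z_0)|+|z_0|/2$ stays bounded. By (\ref{lip}), $1+p_n(t)^2$ is comparable to $1+t^2$, uniformly in $n$ and $t$. The $\sigma_n$ are bounded and tight, hence so are the finite measures which represent the $V_n$ in the definition of $\mathcal H$. Pass to a subsequence along which these measures converge weakly.

Then $V_n$ converges pointwise to an element of $\mathcal H$. Denote the Poisson integral on $\C^+$ by $P[\,\cdot\,]$, and put $g_n(x)=V_n(x+i)$. We have $P[g_n](z)=V_n(z+i)$, and in particular
\[\frac1\pi\int\frac{g_n(x)}{1+x^2}\,\D x=V_n(2i).\]
The same identity holds for the limit. By Scheff\'e's lemma, $(g_n)$ converges in $L^1(\D x/(1+x^2))$. A further subsequence is dominated by a function $g$ of this space, and we may also assume $g(x)\ge V(x+i)$.

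Since $yV_n(x+iy)$ is nondecreasing in $y$, we have $V_n(z)\le2V_n(z+i)\le2P[g](z)$ for $y\ge1$, and likewise for $V$. Put $W=P[4g+1]\in\mathcal H$. Then $\Omega_W\subset\{y>1\}$, and $2V_n\le W$ and $2V\le W$ on $\Omega_W$. By (\ref{bound}), the functions $\phi_{\mu_n}$ and $\phi_\mu$ are analytic on $\Omega_W$, with imaginary parts between $-W$ and $0$. By (D) and Montel's theorem, $\phi_{\mu_n}\to\phi_\mu$ locally uniformly on $\Omega_W$.

(3) \emph{Convergence in norm.} Choose a function $h\ge2$ on $\R$ which tends to infinity at infinity so slowly that $h\cdot(4g+1)\in L^1(\D x/(1+x^2))$. Put $U=P[h\cdot(4g+1)]\ge2W$. If $h\ge M$ outside a compact interval $I$, then
\[U\ge M\big(W-P[(4g+1)1_I]\big).\]
The last Poisson integral tends to zero at infinity, and $W\ge1$. Hence $W/U\to0$ as $|z|\to\infty$. On the closure of $\Omega_U$ we have $y\ge2W\ge2$, so the bounded parts of $\Omega_U$ are relatively compact in $\Omega_W$. For each $R$, it follows that
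\[\limsup_n|\phi_{\mu_n}-\phi_\mu|_U\le\sup_{|z|>R}W/U.\]
It remains to let $R\to\infty$.
\end{proof}

Apply Lemma \ref{dom} to a constant sequence, and then Lemma \ref{pert} to $\psi=-\phi_\mu$. We obtain:
\begin{itemize}
\item[(G)] Every law is a free factor of a $\boxplus$-infinitely divisible law.
\end{itemize}
Let $\mathcal G$ be the group of differences $\phi_\mu-\phi_\nu$, two functions being identified when they agree at $iy$ for large $y$. An additive map $\chi$ extends uniquely to a homomorphism $\mathcal G\to\R$, still denoted by $\chi$. By Lemma \ref{pert}, $\mathcal G$ contains every $B_U$. Since Lemma \ref{dom} can be applied to any subsequence of a convergent sequence, the two lemmas also give:
\begin{itemize}
\item[(H)] An additive map is continuous on $\PP$ if and only if it is continuous, hence real linear, on every $B_U$.
\end{itemize}

The third lemma concerns the integral (\ref{def}), which need not converge absolutely. For $K=K_{\theta,r}$, let $\mathcal A(K)$ be the complex Banach space of bounded continuous functions on $K$ which are analytic in its interior and vanish at zero, with the supremum norm $\|\cdot\|_K$. For $w\notin K$, it contains $k_w(z)=z/(w-z)$.

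\begin{lemma}\label{int}
If $\phi_\mu$ is defined on $\Gamma_{\theta/2,r/2}$ and $K=K_{\theta,r}$, then (\ref{def}) defines a bounded linear form on $\mathcal A(K)$, and
\begin{equation}\label{inv}
L_\mu(k_w)=\phi_\mu(w)/w\qquad(w\notin K).
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi(w)=\phi_\mu(w)/w$, which tends to zero at infinity. We first show that
\begin{equation}\label{bv}
\int_r^\infty\left(|\xi'(se^{i\theta})|+\frac{|\Im\xi(se^{i\theta})|}s\right)\D s<\infty.
\end{equation}
Let $w=se^{i\theta}$ and $z=w+\phi_\mu(w)$. As $s\to\infty$, we have $z/w\to1$, and $\D z/\D w\to1$ by Cauchy's estimate. With $F_\mu=z-E$, we have $\xi(w)=u(z)/(1-u(z))$, where
\[u(z)=\frac{E(z)}z=\frac\gamma z+\int\frac{\D\sigma(t)}{z(z-t)}+\int\frac{t\,\D\sigma(t)}{z-t}\longrightarrow0.\]
For large $s$ we have $|z-t|\ge c(s+|t|)$, and therefore
\[|u'(z)|+\frac{|\Im u(z)|}s\le\frac C{s^2}+C\int\frac{|t|}{(s+|t|)^2}\,\D\sigma(t).\]
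The right side is integrable over $[r,\infty[$ because $\sigma$ is finite. As $\Im\xi=\Im u/|1-u|^2$, this proves (\ref{bv}).

By linearity, it is enough to consider $f\in\mathcal A(K)$ with $f(\bar z)=\overline{f(z)}$. The two rays of $\partial K$ in the right half plane then contribute
\[-\frac1\pi\int_r^R(\Re f\,\Im\xi+\Im f\,\Re\xi)(se^{i\theta})\,\frac{\D s}s.\]
The first term converges absolutely by (\ref{bv}). For the second, Cauchy's theorem for $f(z)/z$ gives
\[J(s):=\int_0^s\Im f(te^{i\theta})\,\frac{\D t}t=\int_0^\theta\Re f(se^{i\alpha})\,\D\alpha,\]
so $|J|\le\theta\|f\|_K$. An integration by parts and (\ref{bv}) show that this term converges too. Both limits are at most $C\|f\|_K$ in modulus. The other two rays are treated in the same way, and the rest of $\partial K$ is compact.

For $f=k_w$, the integrand is $\xi(z)/(w-z)$. Close the contour by the two arcs of $\{|z|=R\}$ outside $K$. Their contribution tends to zero with $\xi$, and Cauchy's formula gives (\ref{inv}).
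\end{proof}

We can now prove Theorem \ref{char}.

\begin{proof}
(i) The limit exists by Lemma \ref{int}, and it is real by symmetry. It does not depend on $r$ or $\theta$ by Cauchy's theorem, since the arcs of radius $R$ joining two admissible contours contribute $o(1)$. It is therefore additive in $\mu$. If $\mu$ has compact support, we close the contour by the arcs of radius $R$ inside $S_\theta$, which contribute $O(1/R)$, and obtain (\ref{series}).

Given $U\ne0$, fix $r$ with $\Gamma_{\theta/2,r/2}\subset\Omega_U$. The truncated integrals in (\ref{def}), with $\psi\in B_U$ in place of $\phi_\mu$, are bounded linear forms on $B_U$. They converge pointwise as $R\to\infty$, because $B_U\subset\mathcal G$. Their limit is bounded by the Banach--Steinhaus theorem. So $\mu\mapsto L_\mu(f)$ is continuous by (H).

(ii) Let $\chi$ be additive and Borel measurable.

(1) \emph{The map $\chi$ is continuous.} By Lemma \ref{pert}, $\chi(\psi)=\chi(\mu_\psi)-2\chi(\tau)$ is a Borel function of $\psi$ on the unit ball of $B_U$. By Baire's theorem, it is bounded on a nonmeagre Borel set $Z$. By Pettis's theorem \cite[Theorem 9.9]{K95}, the difference set $Z-Z$ of such a set is a neighborhood of zero. So $\chi$ is continuous on $B_U$, and (H) applies.

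(2) \emph{The function $f$ is entire.} Put $f_n=\chi(z^{1-n})$ for $n\ge1$. By (\ref{mono}), $|f_n|\le C_r\,n\,r^{-n}$ for every $r>0$. So $f(z)=\sum f_nz^n$ is entire, and
\begin{equation}\label{germ}
\chi\Big(\sum_{n\ge1}c_nz^{1-n}\Big)=\sum_{n\ge1}f_nc_n
\end{equation}
for every real series converging near infinity. In particular $\chi(\pi_{1,t})=f(t)$.

(3) \emph{The function $f$ is bounded on some $S_\theta$.} Suppose that it is not. For each $j\ge1$, put $\lambda_j=1/j$ and choose $\zeta_j$ such that, with $t_j=\Re\zeta_j$,
\[|\Im\zeta_j|\le\tfrac12\sqrt{\lambda_j}\,|t_j|,\qquad|f(\zeta_j)|\ge j.\]
Choose $\alpha_j$ of modulus one with $\alpha_jf(\zeta_j)=|f(\zeta_j)|$, and put
\[\psi_j=\frac{\lambda_j}{16}\big(\alpha_jq_{\zeta_j}+\bar\alpha_jq_{\bar\zeta_j}\big).\]
By (\ref{germ}), $\chi(\psi_j)=\lambda_j|f(\zeta_j)|/8\ge1/8$.

We use $\psi_j$ to perturb a free Poisson law of small rate, as in \cite{BG05}. For $\tau=\pi_{\lambda_j,t_j}$, we have $U(z)=\lambda_jt_j^2y/|z-t_j|^2$, and $\Omega_U$ is given by $|z-t_j|>\sqrt{\lambda_j}|t_j|$. On this set, $|z-\zeta_j|$ and $|\bar z-\zeta_j|$ are at least $|z-t_j|/2$. Since $2i\,\Im\psi_j(z)=\psi_j(z)-\psi_j(\bar z)$ and $|\zeta_j|^2\le2t_j^2$, we get
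\[|\Im\psi_j(z)|\le\frac{\lambda_j}8\,\frac{|\zeta_j|^2\,y}{|z-\zeta_j||\bar z-\zeta_j|}\le U(z).\]
By Lemma \ref{pert}, there is a law $\nu_j$ with $\phi_{\nu_j}=2\lambda_jq_{t_j}+\psi_j$. On $\Gamma_{\pi/4,1}$, each $\phi_{\nu_j}$ is $o(z)$, and $|\phi_{\nu_j}(z)|\le C\lambda_j|z|$ with $C$ independent of $j$. By (D), $\nu_j\to\delta_0$, and in the same way $\pi_{2\lambda_j,t_j}\to\delta_0$. Hence $\chi(\psi_j)=\chi(\nu_j)-\chi(\pi_{2\lambda_j,t_j})\to0$, a contradiction.

So $f\in\EE$. By (\ref{series}) and (\ref{germ}), $\chi(\mu)=L_\mu(f)$ when $\mu$ has compact support, and then for all $\mu$ by continuity. Uniqueness follows from $L_{\pi_{1,t}}(f)=f(t)$.
\end{proof}

For Theorem \ref{levy} we need two classical results. The first is Arakelian's theorem (see \cite{RR89}): if $K\subset\C$ is closed, and its complement in the Riemann sphere is connected and locally connected at infinity, then every function continuous on $K$ and analytic in its interior is a uniform limit on $K$ of entire functions. It shows that $\EE_\theta+i\EE_\theta$ is dense in $\mathcal A(K_{\theta,r})$. The second is Phillips's lemma (see \cite[Chapter VII]{D84}): if $\beta_j$ are bounded finitely additive set functions on the subsets of $\mathbb N$, and $\beta_j(I)\to0$ for every $I\subset\mathbb N$, then $\sum_k|\beta_j(\{k\})|\to0$. In the proof we fix $\theta=\pi/8$.

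\begin{proof}
(i) By density and Lemma \ref{int}, the values of $L_\mu$ on $\EE_\theta$ determine $L_\mu(k_w)=\phi_\mu(w)/w$ for $w$ in a truncated cone.

(ii) The condition is necessary by Theorem \ref{char}. Suppose that it holds. The norms $\|\cdot\|_{K_{\theta,r}}$, $r>0$, make $\EE_\theta$ a Fr\'echet space, on which each $L_{\mu_n}$ is continuous. By the Banach--Steinhaus theorem, there are $C$ and $K=K_{\theta,r}$ such that $|L_{\mu_n}(f)|\le C\|f\|_K$ for all $n$ and all $f\in\EE_\theta$. By density, the $L_{\mu_n}$ extend to uniformly bounded linear forms $\Lambda_n$ on $\mathcal A(K)$, which converge pointwise to a bounded linear form $\Lambda$.

The functions $\xi_n(w)=\Lambda_n(k_w)$ are analytic on $\Gamma_{\theta,r}$ and converge locally uniformly there. Choose $r_n\ge r$ for which Lemma \ref{int} applies to $\mu_n$. Approximating $k_w$ uniformly on $K_{\theta,r_n}$, we see that $w\xi_n(w)=\phi_{\mu_n}(w)$ on $\Gamma_{\theta,r_n}$. So all the $\phi_{\mu_n}$ extend to $\Gamma_{\theta,r}$. By (D), it remains to show that $\xi_n(w)\to0$ uniformly in $n$ as $w\to\infty$ in $\Gamma=\Gamma_{\pi/4,2r}$.

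Otherwise there are $\varepsilon>0$, indices $n_j$ and points $w_j\to\infty$ in $\Gamma$ with $|\xi_{n_j}(w_j)|\ge2\varepsilon$. Each $\xi_n$ tends to zero at infinity. Hence $n_j\to\infty$, and we can choose $w_j'\in\Gamma$ with $|w_j'|\ge|w_j|$ and $|\xi_{n_j}(w_j')|\le\varepsilon$. After extraction, $|w_{j+1}|\ge2|w_j'|$. Put $h_j=k_{w_j}-k_{w_j'}$, so that
\begin{equation}\label{hump}
|\Lambda_{n_j}(h_j)|\ge\varepsilon.
\end{equation}
For $w\in\Gamma$ and $z\in K$ we have $|w-z|\ge c(|w|+|z|)$, whence
\[|h_j(z)|=\frac{|z|\,|w_j'-w_j|}{|w_j-z|\,|w_j'-z|}\le C\min\left(\frac{|z|}{|w_j|},\,1,\,\frac{|w_j'|}{|z|}\right).\]
Thus $\sum_j|h_j|$ converges locally uniformly on $K$ and is bounded there. It follows that $\sum_j|\Lambda(h_j)|<\infty$, so $\Lambda(h_j)\to0$. It also follows that Phillips's lemma applies to
\[\beta_j(I)=(\Lambda_{n_j}-\Lambda)\Big(\sum_{k\in I}h_k\Big),\]
so $(\Lambda_{n_j}-\Lambda)(h_j)\to0$. These two limits contradict (\ref{hump}).

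(iii) Let $\mu$ be infinitely divisible. If $\sigma$ has compact support, then $\kappa_1=\gamma+\int t\,\D\sigma$ and $\kappa_n=\int t^{n-2}(1+t^2)\,\D\sigma$ for $n\ge2$, so (\ref{LK}) follows from (\ref{series}). The general case follows by truncating $\sigma$ and using continuity. If $f\ge0$ on $\R$, then $f'(0)=0$, and so $L_\mu(f)\ge0$.

Conversely, assume the positivity condition, and take $K=K_{\theta,r}$ as in Lemma \ref{int}. Let $g\in\mathcal A(K)$ be nonnegative on $\R$, so that $g'(0)=0$. Approximate $g$ uniformly on $K$ by functions $g_n\in\EE_\theta$. After subtracting $g_n'(0)ze^{-z^2}$, we may assume $g_n'(0)=0$. The Schwarz lemma then gives $|g_n(t)-g(t)|\le\varepsilon_n(1-e^{-t^2})$ on $\R$, with $\varepsilon_n\to0$. Applying the hypothesis to $g_n+\varepsilon_n(1-e^{-z^2})$, we obtain $L_\mu(g)\ge0$.

Now take $g=\big(\sum c_jk_{w_j}\big)\big(\sum\bar c_jk_{\bar w_j}\big)$, with finitely many $w_j\in\Gamma_{\theta,r}$. The identity $wk_w-w'k_{w'}=(w'-w)k_wk_{w'}$ and (\ref{inv}) give
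\[-\sum_{j,l}c_j\bar c_l\,\frac{\phi_\mu(w_j)-\overline{\phi_\mu(w_l)}}{w_j-\bar w_l}\ge0.\]
By the Nevanlinna--Pick theorem (see \cite[Chapter 3]{A65}), these inequalities imply that $-\phi_\mu$ extends to an analytic function on $\C^+$ with nonnegative imaginary part. Since $\phi_\mu(iy)=o(y)$, the function $\phi_\mu$ has the form (\ref{nev}), and (C) applies.
\end{proof}

It remains to prove Theorem \ref{aut}. The last step of the proof localizes characteristic functions near zero, a device familiar from the study of $(\PP,*)$ (see \cite{RS88,M99}).

\begin{proof}
(i) The endomorphism $\Psi$ induces an endomorphism $T$ of $\mathcal G$, and it preserves infinite divisibility. Take $\tau$ and $U$ as in Lemma \ref{pert}, and put $\widetilde U=-\Im\phi_{\Psi(\tau)}\in\mathcal H$. For $|\psi|_U\le1$, the laws $\nu_\pm=\Psi(\mu_{\pm\psi})$ satisfy
\[\nu_+\boxplus\nu_-=\eta:=\Psi(\tau)^{\boxplus4},\qquad\phi_{\nu_+}-\phi_{\nu_-}=2T\psi.\]
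The function $H(z)=z+\phi_\eta(z)$ maps $\Omega_{4\widetilde U}$ into $\C^+$, and $F_\eta\circ H$ is the identity there by analytic continuation. Write $F_\eta=F_{\nu_\pm}\circ\omega_\pm$ as in (E). Then $\omega_\pm\circ H$ is a right inverse of $F_{\nu_\pm}$, asymptotic to $z$ on the imaginary axis. So $\omega_\pm(H(z))-z$ extends $\phi_{\nu_\pm}$ to $\Omega_{4\widetilde U}$. The imaginary parts of these two extensions are nonpositive, because $\Im F_{\nu_\pm}(w)\ge\Im w$, and their sum is $-4\widetilde U$. Hence $|\Im T\psi|\le2\widetilde U$.

If $\widetilde U=0$, then $T$ maps $B_U$ into the real constants. Otherwise, by rational homogeneity, $T$ maps $B_U$ into $B_{4\widetilde U}$, and
\begin{equation}\label{T}
|T\psi|_{4\widetilde U}\le\tfrac12|\psi|_U\qquad(\psi\in B_U).
\end{equation}
Let $m$ be the functional of Corollary \ref{cor}, and put $T_0\psi=T\psi-m(T\psi)$. The operator $\psi\mapsto\psi-m(\psi)$ is bounded on $B_{4\widetilde U}$ and vanishes on constants. So on each $B_U$, the additive map $T_0$ is either zero or continuous with values in $B_{4\widetilde U}$. In particular it is real linear. By Lemma \ref{dom} and (F), the map
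\[\Psi_0(\mu)=\Psi(\mu)\boxplus\delta_{-m(\Psi(\mu))}\]
is continuous.

(ii) Let $\Psi$ be an automorphism, and write $\equiv$ for equality modulo real constants. The Dirac masses are the invertible elements of $(\PP,\boxplus)$, so $\Psi$ permutes them. It also permutes the infinitely divisible laws. By (C), it induces an automorphism of the additive semigroup of finite positive measures $\sigma$. A nonzero $\sigma$ is carried by one point if and only if the measures below it are totally ordered, and this property is preserved by automorphisms. Hence $T$ permutes, modulo constants, the functions $v/(z-b)$ with $v>0$ and $b\in\R$. After composing $\Psi$ with a suitable $A_{\sqrt v,b}^{-1}$, we may assume $T(1/z)\equiv1/z$.

By real linearity, $\widetilde{U_r}=U_r$ for every $r>0$. Let $k\ge1$. By (\ref{mono}) and (\ref{T}), the function $u_k=T(z^{-k})$ extends to $\C^+\cap\{|z|>2r\}$, and satisfies there
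\[|\Im u_k(z)|\le2k\,r^{1-k}\,y/|z|^2.\]
Since $r$ is arbitrary, $u_k$ is analytic on $\C^+$, and the choice $r=|z|/3$ gives $|\Im u_k(z)|\le C_k\,y\,|z|^{-k-1}$. By reflection, $u_k$ is a real Laurent series $\sum_{n\in\mathbb Z}c_nz^n$ on $\C\setminus\{0\}$. The Fourier coefficients of $\Im u_k$ on the circle of radius $s$ satisfy
\[|c_ns^n-c_{-n}s^{-n}|\le2C_ks^{-k}\qquad(n\ge1,\ s>0).\]
Letting $s$ tend to infinity and to zero, we find $u_k\equiv a_kz^{-k}$ for some real $a_k$, with $a_1=1$. By continuity of $T_0$,
\[T\Big(\frac1{z-1}\Big)\equiv\sum_{k\ge1}a_kz^{-k}.\]
This function must be of the form $v/(z-a)$. Thus $v=1$ and $a_k=a^{k-1}$. Also $a\ne0$, because $T$ is injective modulo constants.

Now $A_{a,0}$ multiplies $z^{-k}$ by $a^{k+1}$. After composing with its inverse, we may assume that $T\psi\equiv a^{-2}\psi$ for every real series $\psi$ converging near infinity. Then $T^{-1}\psi\equiv a^2\psi$. The law $\frac12(\delta_{-1}+\delta_1)$ has $\kappa_2=1$ and $\kappa_4=-1$. Every compactly supported law satisfies $\kappa_4+\kappa_2^2\ge0$, this number being the variance of the square of the centered variable. Applying this to the images of $\frac12(\delta_{-1}+\delta_1)$ under $\Psi$ and $\Psi^{-1}$, we get $a^{-2}\ge1$ and $a^2\ge1$. Therefore $\Psi_0(\mu)=\mu\boxplus\delta_{-m(\mu)}$ for compactly supported $\mu$, and for all $\mu$ by (i).

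The original automorphism thus has the announced form, and $\chi$ is necessarily additive. The pair $(a,b)$ is determined by the images of $1/z$ and $1/(z-1)$. A map of this form is continuous if and only if $\chi$ is, that is, if and only if $\chi(\mu)=L_\mu(f)$ with $f\in\EE$. It is bijective modulo translations, so it is bijective if and only if its restriction $\delta_t\mapsto\delta_{(a+f'(0))t}$ to the Dirac masses is.

(iii) \emph{From free to classical convolution.} Let $\Psi$ be such a homomorphism, fix $s\in\R$, and put $\chi(\mu)=-\log|\widehat{\Psi(\mu)}(s)|\ge0$. By (G), $\Psi(\mu)$ is a factor of a classical infinitely divisible law, so its characteristic function has no zero. Thus $\chi$ is finite and additive. In Lemma \ref{pert} we have $\chi(\mu_{\pm\psi})\ge0$, which gives
\[|\chi(\psi)|\le2\chi(\tau)\,|\psi|_U\qquad(\psi\in B_U).\]
By (H) and Theorem \ref{char}, $\chi(\mu)=L_\mu(f)$ for some $f\in\EE$. Taking $U=U_r$ and using (\ref{mono}), we get $|f_n|\le2(n-1)f_2\,r^{2-n}$ for all $r>0$. So $f(z)=f_2z^2$, and $f=0$ because $f$ is bounded on $\R$. The characteristic function of $\Psi(\mu)$ therefore has modulus one everywhere, and $\Psi(\mu)$ is a Dirac mass.

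\emph{From classical to free convolution.} Let $\Psi$ be such a homomorphism. If $\hat\mu=\hat\nu$ near zero, then $\mu*\eta=\nu*\eta$ for a Fej\'er law $\eta$ whose characteristic function has small support. Since $\boxplus$ is cancellative, $\Psi(\mu)=\Psi(\nu)$.

For a finite positive measure $\rho$, let $\Pi(\rho)$ be the law with characteristic function $\exp(\hat\rho-\hat\rho(0))$. Its image under $\Psi$ is $\boxplus$-infinitely divisible. Let $M(\rho)$ be the total mass of the measure $\sigma$ of this image. The map $M$ is additive in $\rho$ and nonnegative. It satisfies $M(\rho)\le C\|\rho\|$, for otherwise there would be measures $\rho_n$ with $\|\rho_n\|\le2^{-n}$ and $M(\rho_n)\ge n$, and $M(\sum\rho_n)$ would be infinite. So $M$ extends to a bounded linear form on finite real measures. It vanishes on $\delta_0$ and, by the preceding paragraph, on every measure whose Fourier transform vanishes near zero.

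Take a real $\varphi\in L^1(\R)$ with $\hat\varphi=1$ near zero, and put $\varphi_\varepsilon(t)=\varepsilon\varphi(\varepsilon t)$. If $\rho$ is a real measure with $\rho(\R)=0$, then
\begin{equation}\label{wiener}
\|\rho*\varphi_\varepsilon\|_1\le\int\|\varphi(\cdot-\varepsilon t)-\varphi\|_1\,\D|\rho|(t)\longrightarrow0\qquad(\varepsilon\to0).
\end{equation}
As $M(\rho)=M(\rho*\varphi_\varepsilon)$, we conclude that $M=0$. So every $\Psi(\Pi(\rho))$ is a Dirac mass.

Finally, let $\mu\in\PP$. By (\ref{wiener}), the measure $\beta=(\delta_0-\mu)*\varphi_\varepsilon$ has norm less than one for small $\varepsilon$. Write the real measure $\rho=-\sum_{n\ge1}\beta^{*n}/n$ as $\rho_+-\rho_-$ with $\rho_\pm\ge0$. We have $\hat\rho(0)=0$ and $e^{\hat\rho}=\hat\mu$ near zero. Hence $\Psi(\mu)\boxplus\Psi(\Pi(\rho_-))=\Psi(\Pi(\rho_+))$, and $\Psi(\mu)$ is a Dirac mass.
\end{proof}

Theorem \ref{char} shows where the correspondence of \cite{BP99} stops. The right side of (\ref{LK}) also makes sense for $f(t)=e^{ist}-1$, and it is then the characteristic exponent, at the point $s$, of the classical partner of $\mu$. But for real $s\ne0$, the entire functions $\cos sz-1$ and $\sin sz$ are unbounded in every $S_\theta$. So neither the real part nor the imaginary part of this exponent has a Borel additive extension to $(\PP,\boxplus)$.

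\end{document}
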